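\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\HM}{\mathrm{HM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TRIAD}{\textsc{Triad}}

\title{\bfseries How Large Can a Wise Crowd Be?\\[2pt]
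A Sharp Threshold for Bias-Cancelling Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ clients hold independent, centred distortions of one objective, weighting them
by inverse bias energy replaces the arithmetic mean of the energies in the excess risk
by their harmonic mean. Kuruzov et al.\ proved that this value is attainable without
knowing the energies, in the sharp constant, for linear isotropic Gaussian distortions
in dimension $d\gg n^3$. We attain the same constant for non-linear, non-Gaussian
distortions with client-specific covariances, and we need no incoherence assumption.
If the distortions have effective dimension $r$ and skewness $s\in[0,2]$, and their
energies are comparable, it suffices that $s^2n=o(r^2)$ and $\log n=o(r)$. Any fixed
amount of non-linearity is free as the crowd grows, provided the client risks are
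strongly convex. The skewness condition is exact. For $r$ of order $d$, the harmonic
value is attainable if and only if $s^2n/d^2\to0$. When $s^2n/d^2\to\infty$, no algorithm
has an asymptotically better worst-case ratio to the oracle than uniform weighting. The
crowds that force this have densities within a factor $1\pm O(s)$ of isotropic Gaussians.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A federation that minimises $F_w=\sum_iw_if_i$ has to decide how far to trust each client.
\citet{kuruzov2026} turn this decision into an estimation problem. In their model
$f_i=f_0+h_i$, the truth $f_0$ is $\mu$-strongly convex with minimiser $x_0^\star$, and the
distortions $h_i$ are independent with centred gradients. The quality of a weight vector
is measured by
\[
b(w):=\sum_iw_i\beta_i,\qquad\beta_i:=\nabla h_i(x_0^\star).
\]
Let $\AM$ and $\HM$ be the arithmetic and harmonic means of the energies
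$\zeta_i^2:=\E\norm{\beta_i}^2$. Uniform weights have $\E\norm{b(w)}^2=\AM/n$, and an oracle
that knows the energies obtains $\Psi_0:=\HM/n$.

Their main theorem (Theorem~5.17, with Corollary~5.18) states that the excess risk
$\Psi_0/(2\mu)$ is asymptotically attainable without the oracle. It concerns a quadratic
truth and linear distortions whose tilts $\beta_i$ are isotropic Gaussian. The bound
contains an additive term of order at least $\sqrt{n/d}\,\AM$, so it is sharp only when
$d\gg n^3(\AM/\HM)^2$. Their other risk bounds assume that the tilts are incoherent, which
forces $n\le d$. For non-linear distortions their constant is $2L/\mu$ times larger or
more, where $L$ is the smoothness of $f_0$, and the tolerated non-linearity shrinks like
$n^{-1/2}$ (Theorem~5.19 and Remark~5.20). Their experiments show gains well outside
these conditions, and they leave the gap open. \emph{How large may a crowd be before its
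members can no longer be weighted as the oracle would weight them?}

\paragraph{Contributions.} The answer depends on two parameters of the tilts, an effective
dimension $r$ and a skewness $s\in[0,2]$. The latter vanishes for symmetric laws.
\begin{enumerate}[label=(\arabic*),itemsep=1pt,topsep=2pt,leftmargin=6mm]
\item \emph{The sharp constant for general crowds} (Theorem~\ref{thm:main}). A new rule,
\TRIAD, has excess risk $(1+o(1))\Psi_0/(2\mu)$ for every smooth strongly convex truth and
for skewed tilts with different, unknown covariances. With comparable energies it needs
only $s^2n=o(r^2)$ and $\log n=o(r)$. For $r\asymp d$ the admissible crowd size grows from
$o(d^{1/3})$ to $o(d^2)$, and to $e^{o(d)}$ for symmetric tilts. The same constant holds
for non-linear crowds, where the tolerated non-linearity now grows with $n$.
\item \emph{Uniformity in the centre and the budget} (Corollary~\ref{cor:gauss}). On the
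Gaussian class of \citet{kuruzov2026} the rule matches their lower bound at every query
budget, uniformly over the unknown centre.
\item \emph{An exact threshold} (Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}).
For $r\asymp d$, the condition $s^2n=o(d^2)$ is necessary for every algorithm. Far above
it, uniform weighting is asymptotically minimax for the ratio to the oracle.
\end{enumerate}

We discuss earlier work in Section~\ref{sec:related}, fix the model in
Section~\ref{sec:setup} and describe the rule in Section~\ref{sec:alg}. The results are
stated in Section~\ref{sec:theory} and proved in the appendix.

\section{Related work}
\label{sec:related}

\paragraph{Weights as an estimator.} The model, the benchmark $\Psi_0$ and the Gaussian
lower bound are due to \citet{kuruzov2026}. Their rule measures disagreement from the
unweighted mean and inverts a moment map. Its error bound is additive and proportional to
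the average energy, whereas the target is at least $n$ times smaller than that average.
We control the relative error of each weight and its effect on the vector $b(w)$.

\paragraph{A common mean with unknown variances.} A linear crowd on a known quadratic is a
location problem with one observation per source. For spherical Gaussians and
$d=\Omega(\log n)$, \citet{chierichetti2014} use pairwise distances to come within a constant
factor of the known-variance error with the best source deleted. \citet{compton2024} reach
that benchmark up to logarithms for $d\ge2$. These results hold for every variance profile
but do not give the sharp constant. In one dimension, \citet{han2026} obtain near-optimal
rates by empirical Bayes. \citet{diakonikolas2025} allow arbitrary Gaussian covariances in
the subset-of-signals model, and \citet{pensia2019} and \citet{devroye2020} treat symmetric
non-Gaussian laws. All of these works assume symmetry. Our threshold quantifies how much
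asymmetry the known-variance benchmark tolerates.

\paragraph{Asymmetric errors.} In fixed dimension, the sample mean is asymptotically
efficient when the error law is unrestricted \citep[Ch.~25]{vaart1998}; see \citet{dang2023}
for a finite-sample obstruction on the line. In the other direction, \citet{minsker2023}
show that the geometric median, which also reweights by distance, stays close to the mean
for broad classes of high-dimensional laws. We locate the crowd size at which the first
phenomenon overtakes the second.

\paragraph{Borrowed devices.} Estimating one instrument's variance from two others goes
back to \citet{grubbs1948}, and \citet{bonald2017} select a reference pair from the data for
binary labels. Scoring a source by its distance to a weighted consensus is the usual step
of truth discovery \citep{li2015}. A decreasing smoothing parameter is standard in
iteratively reweighted least squares \citep{daubechies2010,mukhoty2019}. In the proofs we
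use the sorted-block argument of \citet{candes2006}, a leave-two-out computation from
algorithmic stability \citep{bousquet2002}, and the van Trees inequality \citep{gill1995}.

\section{Problem statement}
\label{sec:setup}

All functions are defined on $\R^d$, weights lie in the simplex $\Delta_n$, and $n\ge3$.

\begin{assumption}[Truth]
\label{as:truth}
$f_0$ is $L$-smooth and $\mu$-strongly convex, with minimum $f_0^\star$ at $x_0^\star$.
\end{assumption}

\begin{assumption}[Crowd]
\label{as:crowd}
$f_i=f_0+h_i$ with $h_1,\dots,h_n$ independent and $\E\nabla h_i(x)=0$ for all $x$. Almost
surely, $\nabla h_i$ is $\ell$-Lipschitz and $f_i$ is $m$-strongly convex, where
$0<m\le\mu$. The \emph{non-linearity} is $\lambda:=\ell/m$.
\end{assumption}

A linear crowd has $\lambda=0$. If $\ell<\mu$ one may take $m=\mu-\ell$. Convex client risks
with a common ridge penalty allow $\ell$ to be much larger than $\mu$.

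\begin{assumption}[Oracle]
\label{as:oracle}
A query to client $i$ at $x$ returns $\nabla f_i(x)+\eps$. Given the distortions and all
earlier rounds, $\eps$ has mean zero and $\E\norm\eps^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Effective dimension and skewness]
\label{as:spread}
Each normalised tilt $u_i:=\beta_i/\zeta_i$ satisfies, for all $z\in\R^d$, all $x\ge0$ and all
$1$-Lipschitz $g:\R\to\R$,
\[
\text{(a) }\ \E e^{\inner z{u_i}}\le e^{\norm z^2/(2r)},\qquad
\text{(b) }\ \PP\big(|\norm{u_i}-1|>x\big)\le2e^{-rx^2/2},\qquad
\text{(c) }\ \big\|\E[g(\norm{u_i})u_i]\big\|\le\frac sr .
\]
\end{assumption}

Parts (a) and (b) say that a tilt is spread over about $r$ directions. Part (c) measures
how far its mean moves when it is reweighted by its own length. The assumption concerns
one client at a time, so it puts no limit on $n$.

\begin{proposition}[Examples]
\label{prop:examples}
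There are absolute constants $c,c_0>0$ and $C_\star\ge2$ such that the following hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Parts (a) and (b) imply (c) with $s=2$. If $\beta_i$ and $-\beta_i$ have the same law,
(c) holds with $s=0$.
\item Let $\beta_i=A_i\xi_i$, where $\xi_i$ has independent centred unit-variance
coordinates of sub-Gaussian norm at most $\varkappa$. Then (a) and (b) hold with
$r=c\varkappa^{-4}\min_i\norm{A_i}_F^2/\norm{A_i}_{\mathrm{op}}^2$.
\item Let $\epsilon\in[0,1]$. Call a centred law \emph{$\epsilon$-Gaussian at scale $v$} if its
energy lies in $[v,(1+\frac1d)v]$ and its density is between $1-\epsilon$ and $1+\epsilon$ times
that of $\mathcal N(a,\frac vdI_d)$, for some $a$ with $\norm a^2\le\epsilon^2v/d$. Such a law
satisfies (a)--(c) with $r=c_0d$ and $s=C_\star\epsilon$.
\end{enumerate}
\end{proposition}

\subsection{The oracle target}

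For the analysis only, we number the clients so that $\zeta_1\le\dots\le\zeta_n$. The
algorithm is given a bracket $0<\underline\zeta\le\zeta_1\le\zeta_n\le\bar\zeta$, which may be
loose. Put
\[
R:=\bar\zeta^2/\underline\zeta^2,\qquad\chi:=\zeta_3^2/\zeta_1^2,\qquad
n_\star:=\sum_i\zeta_1^2/\zeta_i^2,\qquad\gamma:=s\sqrt n/r .
\]
Thus $\chi$ compares the three best clients, and $n_\star\ge n/R$ is the size of the crowd in
units of its best member. For a ridge $\varrho\ge0$ define
\[
c_i:=\zeta_i^2+\varrho,\qquad\Psi_\varrho:=\Big(\sum_ic_i^{-1}\Big)^{-1},\qquad
w_i^\varrho:=\Psi_\varrho/c_i .
\]
At $\varrho=0$ these are the oracle value and the oracle weights. The definitions give
\begin{equation}
\label{eq:ridge}
(w_i^\varrho\zeta_i)^2\le w_i^\varrho\Psi_\varrho,\qquad
w_n^\varrho\le\dots\le w_1^\varrho\le1/n_\star,\qquad
\Psi_{4\varrho}\le4\Psi_\varrho .
\end{equation}

The \emph{Gaussian class} has $f_0=\frac\mu2\norm{x-x_c}^2$ with $\mu$ known and $x_c$ unknown,
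linear distortions with $\beta_i\sim\mathcal N(0,\zeta_i^2I_d/d)$, and independent query noise
$\mathcal N(0,\sigma_i^2I_d/d)$. Theorem~5.15 of \citet{kuruzov2026} states that every algorithm
with $K$ queries per client, even one that knows the $\zeta_i$ and $\sigma_i$, has
\begin{equation}
\label{eq:floor}
\sup_{x_c}\E\big[f_0(\wh x)-f_0^\star\big]\ \ge\ \frac{\Psi(K)}{2\mu}\ \ge\ \frac{\Psi_0}{2\mu},
\qquad\Psi(K):=\Big(\sum_i(\zeta_i^2+\sigma_i^2/K)^{-1}\Big)^{-1}.
\end{equation}

\section{Algorithm design}
\label{sec:alg}

Suppose the server holds gradients $y_i\approx\theta+\beta_i$, where $\theta=\nabla f_0(x)$ is
unknown. It has two natural estimates of the realised energy $q_i:=\norm{\beta_i}^2$.

\paragraph{Triangulation.} For two other clients $j\ne k$, the product
$\inner{y_i-y_j}{y_i-y_k}$ equals $q_i$ up to inner products of distinct tilts. If $j,k$ is the
closest pair, both references are good clients and the relative error is small for every
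$i$. However, all these errors involve the same references, and in a large crowd they
accumulate in $b(w)$.

\paragraph{Distance to the consensus.} The quantity $\norm{y_i-\sum_jw_jy_j}^2$ equals
$\norm{\beta_i-b(w)}^2$. When $w$ is already good, this is very accurate for clients of small
weight. It is biased for a client who makes up a sizeable part of the consensus.

\medskip
\TRIAD{} (Algorithm~\ref{alg:triad}) uses the first estimate to build an interval and clips the
second to it. The error of the result obeys both error bounds at once. In a non-linear crowd
the gradients reveal the tilts only near $x_0^\star$. We therefore add a ridge to the energies
and divide it by four at each stage, as the iterate improves.

\begin{algorithm}[t]
\caption{\TRIAD}
\label{alg:triad}
\begin{algorithmic}[1]
\Require start $x^0$; tolerance $\tau$; bracket $\underline\zeta,\bar\zeta$; modulus $m$; run length $N\ge3$
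\State $S\gets\lceil\log_4(R/\tau)\rceil$;\quad$\varrho_t\gets4^{-t}\bar\zeta^2$ for $t=0,\dots,S$;\quad$w^{(0)}\gets\one/n$
\For{$t=1,\dots,S+1$}
\State $x^t\gets$ last of $N$ \textsc{SGD} iterates on $F_{w^{(t-1)}}$, started at $x^0$ with step $\ln N/(mN)$
\If{$t\le S$}
\State $y_i\gets$ average of $N$ reports of client $i$ at $x^t$, for every $i$
\State $w^{(t)}\gets\textsc{Reweight}(y,w^{(t-1)},\varrho_t)$
\EndIf
\EndFor
\State \Return $\wh x=x^{S+1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Reweight}$(y,w,\varrho)$}
\label{alg:reweight}
\begin{algorithmic}[1]
\For{$i=1,\dots,n$}
\State choose distinct $j,k\ne i$ minimising $\norm{y_j-y_k}$
\State $c_i^{\mathrm{tri}}\gets\max\{\inner{y_i-y_j}{y_i-y_k},0\}+\varrho$;\qquad
$c_i^{\mathrm{con}}\gets\norm{y_i-\sum_lw_ly_l}^2+\varrho$
\State $\wh c_i\gets$ the point of $[c_i^{\mathrm{tri}}/(1+\tau),\ c_i^{\mathrm{tri}}/(1-\tau)]$ nearest to $c_i^{\mathrm{con}}$
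\EndFor
\State \Return $\wh w_i=\wh c_i^{\,-1}/\sum_l\wh c_l^{\,-1}$
\end{algorithmic}
\end{algorithm}

The rule makes $(2S+1)N$ queries per client, and each reweighting costs the server $O(n^2d)$
operations. It is not told $r$, $s$, the noise levels or the covariances.

\section{Main theoretical results}
\label{sec:theory}

We first analyse one reweighting (Section~\ref{sec:one}) and then the whole run
(Section~\ref{sec:end}). Section~\ref{sec:lower} gives the lower bound, and
Section~\ref{sec:threshold} combines the two sides.

\subsection{One reweighting, without incoherence}
\label{sec:one}

In this subsection $r\ge1$, $\tau\le1/20$ and $\eta:=\tau/(60\chi)$. Split $[n]$ into consecutive
blocks $I_1,I_2,\dots$ of size $\lceil r\rceil$, the last possibly shorter.

\begin{lemma}[A regular crowd]
\label{lem:regular}
Under Assumptions~\ref{as:crowd} and~\ref{as:spread}, the following hold on an event $G$ with
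$\PP(G^c)\le C(n^2+S)e^{-r\eta^2/8}$.
\begin{enumerate}[label=(G\arabic*),itemsep=1pt,topsep=2pt]
\item $|\norm{u_i}-1|\le\eta$ and $|\inner{u_i}{u_j}|\le\eta$ for all $i\ne j$.
\item $\norm{\sum_{i\in I_l}a_iu_i}\le32\norm a_2$ for every block $I_l$ and every $a\in\R^{I_l}$.
\item $\norm{b(\one/n)}\le5\bar\zeta/\sqrt n$. For each $\varrho\in\{\varrho_1,\dots,\varrho_S\}$, with
$\phi_i:=c_i/(q_i+\varrho)-1$,
\[
\max_i|\phi_i|\le\tau,\qquad\norm{b(w^\varrho)}\le5\sqrt{\Psi_\varrho},\qquad
\Big\|\sum_iw_i^\varrho\phi_i\beta_i\Big\|\le(\tau+3\gamma)\sqrt{\Psi_\varrho}.
\]
\end{enumerate}
\end{lemma}

The last inequality is the only place where skewness enters. It prices the use of realised
energies in place of expected ones. Nothing is required of the full Gram matrix. For $n>d$
the normalised Gram matrix has an eigenvalue of at least $n/d$, so the incoherence $\kappa$ of
\citet{kuruzov2026}, which they require to be below one, may be arbitrarily large.

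\begin{lemma}[Contraction]
\label{lem:contract}
There is an absolute constant $C_1$ for which the following holds on $G$. Let
$\varrho\in\{\varrho_1,\dots,\varrho_S\}$, let $w\in\Delta_n$ and $\theta\in\R^d$ be arbitrary, and let
$y_i=\theta+\beta_i+e_i$ with arbitrary errors satisfying
$\bar e:=\max_i\norm{e_i}\le\eta\sqrt{\chi(\zeta_1^2+\varrho)}$. Then the output $\wh w$ of
Algorithm~\ref{alg:reweight} satisfies $\norm{\wh w-w^\varrho}_1\le10\tau$ and
\[
\norm{b(\wh w)-b(w^\varrho)}\ \le\ C_1\Big[(\tau+\gamma)\sqrt{\Psi_\varrho}+\frac{\norm{b(w)}+\bar e}{\sqrt r}\Big].
\]
\end{lemma}

The lemma is deterministic, so $w$ and the $e_i$ may depend on the tilts in any way. This
lets us reuse the same crowd at every stage.

\subsection{The sharp constant for non-linear, skewed crowds}
\label{sec:end}

In a linear crowd the minimiser $x_w^\star$ of $F_w$ satisfies $\nabla f_0(x_w^\star)=-b(w)$. In a
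non-linear crowd this remains nearly true, because the curvature distortions also average out.

\begin{lemma}[Curvature averages out]
\label{lem:curv}
Let Assumptions~\ref{as:truth} and~\ref{as:crowd} hold, let $w\in\Delta_n$ be deterministic, and
define $\bar x$ by $\nabla f_0(\bar x)=-b(w)$. Then
\[
\E\Big\|\sum_iw_i\big(\nabla h_i(\bar x)-\beta_i\big)\Big\|^2\ \le\ 9\lambda^2\norm w_2^2\sum_iw_i^2\zeta_i^2 .
\]
\end{lemma}

The sampling and optimisation errors of Algorithm~\ref{alg:triad} are summarised by
\[
\xi_N^2:=\frac{4(S+1)\ln N}{N}\Big(\frac{L+\ell}m\Big)^2
\Big(m^2\norm{x^0-x_0^\star}^2+n\bar\zeta^2+n\sigma^2\Big).
\]

\begin{theorem}[End-to-end excess risk]
\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Let
Assumptions~\ref{as:truth}--\ref{as:spread} hold, let $0<\tau\le1/(20(1+\lambda))$, and suppose that
\[
\mathrm{(H1)}\ \ r\ge\frac{C_0\chi^2}{\tau^2}\ln\frac{nR}\tau,\qquad
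\mathrm{(H2)}\ \ n_\star\ge\frac{C_0\chi\lambda^2(1+\gamma)^2}{\tau^2},\qquad
\mathrm{(H3)}\ \ \xi_N^2\le\frac{\tau^4\Psi_0}{\chi^2nR}.
\]
Then the output of \TRIAD{} satisfies
\[
\E\big[f_0(\wh x)-f_0^\star\big]\ \le\
\Big(1+C(1+\lambda)^2\Big(\tau+\frac{s\sqrt n}r\Big)\Big)^2\,\frac{\Psi_0}{2\mu},
\]
where the expectation is over the crowd and the noise. If the $y_i$ are exact gradients and
each $F_{w^{(t)}}$ is minimised exactly, \textup{(H3)} is not needed.
\end{theorem}

Condition (H1) takes the place of $d\gg n^3(\AM/\HM)^2$. It is logarithmic in the crowd size
and in the overall spread of the energies, and only the three best clients enter it
polynomially. Condition (H2) is void for a linear crowd, and (H3) holds for polynomially
large $N$.

To read the theorem asymptotically, fix $R$ and $\lambda$. Let $n,r\to\infty$ with
$\log n=o(r)$ and $s^2n=o(r^2)$, and let $\tau\to0$ slowly. Then the excess risk is
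$(1+o(1))\Psi_0/(2\mu)$ or less. For a linear crowd $n$ may also stay bounded. The assumptions
cover the Gaussian class, so by~\eqref{eq:floor} the constant cannot be lowered. On that
class the sampling term is matched as well.

\begin{corollary}[Uniform minimaxity at every budget]
\label{cor:gauss}
Consider the Gaussian class with any budget $K\ge1$. Define the bracket, $R$ and $\chi$ from the
energies $\zeta_i^2+\sigma_i^2/K$. Let $\tau\le1/20$ and $c_0d\ge C_0\chi^2\tau^{-2}\ln(nR/\tau)$. There is
an algorithm with $K$ queries per client, given only $\mu$, $\tau$ and the bracket, such that
\[
\frac{\Psi(K)}{2\mu}\ \le\ \sup_{x_c\in\R^d}\E\big[f_0(\wh x)-f_0^\star\big]\ \le\ (1+C\tau)^2\,\frac{\Psi(K)}{2\mu}.
\]
\end{corollary}

A Bayes risk is at most the supremum over centres. The corollary therefore implies the
diffuse-prior matching of \citet{kuruzov2026}, with no knowledge of the prior. It also
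confirms the term $\sigma_i^2/K$, which their comparison leaves uncertified.

\subsection{A lower bound for almost Gaussian crowds}
\label{sec:lower}

The term $s\sqrt n/r$ might look like a defect of weighting clients by their own reports. The
next result shows that no use of the gradients avoids it.

Fix $R>1$, $d\ge R$ and $\epsilon,\alpha\in(0,1]$. Put $M:=\lceil8\sqrt d\ln R\rceil$ and consider
the ladder of scales $v_k:=R^{k/M}$, $k=0,\dots,M$. Let $\omega$ be a probability vector with all
$\omega_k\ge\alpha/(M+1)$, and let $\AM_\omega,\HM_\omega$ be the two means of the scales under $\omega$.
A \emph{menu} is a list of laws $P_0,\dots,P_M$ in which $P_k$ is $\epsilon$-Gaussian at scale $v_k$.
Each client independently draws a type $k$ from $\omega$ and then a tilt from $P_k$.

\begin{theorem}[From the harmonic to the arithmetic mean]
\label{thm:lower}
Let $f_0=\frac\mu2\norm{x-x_c}^2$ and $h_i=\inner{\beta_i}\cdot$, with tilts drawn as above. Put
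\[
D:=\frac1{\HM_\omega}-\frac1{\AM_\omega},\qquad\rho:=\frac{\epsilon\alpha}{32(M+1)\sqrt d}.
\]
Every algorithm with unlimited exact gradient queries, even one that knows $\mu$, $\omega$ and the
ladder, has
\[
\sup_{x_c,\ \mathrm{menu}}\E\big[f_0(\wh x)-f_0^\star\big]\ \ge\
\frac1{2\mu n}\Big(\frac1{\AM_\omega}+\frac{D}{1+nD\rho^2/10}\Big)^{-1}.
\]
\end{theorem}

For fixed $R$ and $\alpha$ we have $\rho\asymp\epsilon/d$. The bound thus moves from
$\HM_\omega/(2\mu n)$ to $\AM_\omega/(2\mu n)$ as $n$ passes $d^2/\epsilon^2$.

The exponent has a simple origin. Gaussians whose scales differ by a factor $1+O(d^{-1/2})$
overlap. Two neighbouring types can therefore exchange a first moment of order
$\epsilon/(M\sqrt d)\asymp\epsilon/d$ without changing the pooled law. Exchanges along the ladder
make a centred crowd indistinguishable from one in which every scale has its own offset of
that order. These offsets cancel under uniform weights, and they exceed the sampling error
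$n^{-1/2}$ once $n\gg d^2/\epsilon^2$.

\subsection{The exact threshold}
\label{sec:threshold}

Let $\mathcal C(n,d,s,R)$ consist of the instances with $f_0=\frac\mu2\norm{x-x_c}^2$, exact
gradients, and independent linear distortions that have energies in $[1,R]$ and satisfy
Assumption~\ref{as:spread} with $r=c_0d$ and skewness $s$. The price of not knowing the energies is
\[
\Pi:=\inf_{\text{algorithms}}\ \sup_{\mathcal C(n,d,s,R)}\
\frac{\E[f_0(\wh x)-f_0^\star]}{\Psi_0/(2\mu)}.
\]
By~\eqref{eq:floor}, $\Pi\ge1$. Uniform weighting has ratio $\AM/\HM$, so
$\Pi\le(R+1)^2/(4R)$ by Kantorovich's inequality.

\begin{corollary}[Threshold]
\label{cor:threshold}
Fix $R>1$ and let $d\to\infty$, with $n\ge3$ and $s\in[0,2]$ depending on $d$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item If $\log n=o(d)$, then $\Pi\to1$ if and only if $s^2n/d^2\to0$.
\item If $s^2n/d^2\to\infty$, then $\Pi\to(R+1)^2/(4R)$.
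\end{enumerate}
\end{corollary}

\section{Discussion and limitations}

Incoherence, isotropy, Gaussianity and linearity are all unnecessary for the harmonic value.
What limits the crowd is the dependence between the length of a tilt and its direction. For
$r\asymp d$ this dependence is harmless well below $d^2/s^2$ clients. Well above that size it
removes, in the worst case, the whole benefit of weighting.

\paragraph{Limitations.} We do not show that the dependence on $\chi$ and $\log n$ in (H1) is
necessary, and we have not optimised (H3) or the absolute constants. The value of $\Pi$ when
$s^2n\asymp d^2$ is not determined. The sampling term is matched only on the Gaussian class.
Assumption~\ref{as:crowd} is imposed on all of $\R^d$, whereas \citet{kuruzov2026} treat non-linear
crowds on a ball. Their guarantee for arbitrary realised tilts is complementary to ours, and
their rule is cheaper, since it needs neither dedicated probing rounds nor pairwise distances.
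We report no experiments.

\appendix
\section{Notation and standard facts}

The letter $C$ denotes an absolute constant that may change from line to line. We write
$\norm X_{L^2}:=(\E\norm X^2)^{1/2}$, and $\norm\cdot_{\psi_2}$ is the sub-Gaussian norm. Three standard
facts are used.
\begin{enumerate}[label=(S\arabic*),itemsep=1pt,topsep=2pt]
\item If $\norm X_{\psi_2}\le a$, then $\PP(|X|>x)\le2e^{-x^2/(Ca^2)}$ and $\E X^4\le Ca^4$. If also
$\E X=0$, then $\E e^{yX}\le e^{Ca^2y^2}$ for all $y$ \citep[Prop.~2.5.2]{vershynin2018}.
\item If $\xi$ has independent centred unit-variance coordinates of $\psi_2$-norm at most $\varkappa$,
then $\big\|\norm{A\xi}-\norm A_F\big\|_{\psi_2}\le C\varkappa^2\norm A_{\mathrm{op}}$
\citep[Thm.~6.3.2]{vershynin2018}.
\item Let $F$ be $m$-strongly convex and $L'$-smooth with minimiser $x^\star$. After $N$ steps of
\textsc{SGD} with step $h\le1/L'$ and conditionally unbiased gradients of variance at most $\sigma^2$,
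$\E\norm{x_N-x^\star}^2\le e^{-mhN}\norm{x_0-x^\star}^2+h\sigma^2/m$
\citep[Lemma~5.10]{kuruzov2026}.
\end{enumerate}

\section{Proofs for Section~\ref{sec:setup}}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
We drop the index $i$. A normalised tilt $u$ is centred, so in (c) we may assume $g(1)=0$.

\emph{(i)} For a unit vector $e$, (a) gives $\E\inner eu^2\le1/r$, and integrating (b) gives
$\E(\norm u-1)^2\le4/r$. By Cauchy--Schwarz, $\E[g(\norm u)\inner eu]\le2/r$. For a symmetric law
the expectation is zero, because the integrand is odd.

\emph{(ii)} Here $\zeta=\norm A_F$. Independence and (S1) give
$\E e^{\inner z{A\xi}}\le\exp(C\varkappa^2\norm A_{\mathrm{op}}^2\norm z^2)$. This yields (a), since unit
variance bounds $\varkappa$ from below. Part (b) follows from (S2) and (S1).

\emph{(iii)} By scaling let $v=1$, so that $1\le\zeta\le1+1/d$ and $\norm a\le\epsilon/\sqrt d$. Write $P$
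for the law and $Q_a:=\mathcal N(a,I_d/d)$. By (S2), the functions $\inner ey$ and $\norm y-\zeta$ have
$\psi_2$-norm at most $C/\sqrt d$ under $Q_0$ and under $Q_a$. The same holds under $P$, because
$P\le2Q_a$. As $P$ is centred, (S1) gives (a) and (b) with $r=c_0d$.

For (c), put $\psi(y):=g(\norm y/\zeta)\inner ey/\zeta$. Then
$|\psi(y)|\le|\norm y-\zeta|\,|\inner ey|$, so $\psi$ has second moment at most $C/d^2$ under $Q_0$ and
$Q_a$. Hence $|\E_P\psi-\E_{Q_a}\psi|\le\epsilon\E_{Q_a}|\psi|\le C\epsilon/d$. Since $\psi$ is odd,
$\E_{Q_0}\psi=0$. Moreover $\E_{Q_0}(dQ_a/dQ_0-1)^2=e^{d\norm a^2}-1\le2\epsilon^2$, so Cauchy--Schwarz
gives $|\E_{Q_a}\psi|\le C\epsilon/d$. Therefore $|\E_P\psi|\le C\epsilon/d$.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:regular}}

Step~1 proves a tail bound that involves neither $n$ nor $d$. The other steps establish
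(G1)--(G3).

\begin{proof}
\emph{Step 1: a tail bound.} Let $\xi_1,\dots,\xi_n$ be independent with
$\E e^{\inner z{\xi_i}}\le e^{\norm z^2/(2r')}$ for all $z$. We claim that for deterministic $a\in\R^n$
and $x\ge5$,
\begin{equation}
\label{eq:tail}
\PP\Big(\Big\|\sum_ia_i\xi_i\Big\|>x\norm a_2,\ \ \max_i\norm{\xi_i}\le3\Big)\le e^{-r'x^2/32}.
\end{equation}
Take $\norm a_2=1$. Let $X_k:=\sum_{i\le k}a_i\xi_i$, let $T$ be the first $k$ with $\norm{X_k}>x$
(infinite if there is none), and put $W:=\sum_{k\le\min(T,n)}a_k\inner{X_{k-1}}{\xi_k}$. On $\{T\ge k\}$ we
have $\norm{X_{k-1}}\le x$, so successive conditioning gives $\E e^{yW}\le e^{y^2x^2/(2r')}$ for all $y$.
On the event in~\eqref{eq:tail}, $T\le n$ and
\[
x^2<\norm{X_T}^2=\sum_{k\le T}a_k^2\norm{\xi_k}^2+2W\le9+2W .
\]
Thus $W>x^2/4$, and Chernoff's bound proves the claim.

\emph{Step 2: (G1).} By Assumption~\ref{as:spread}(b), the norm bounds fail with probability at most
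$2ne^{-r\eta^2/2}$. Given $u_j$ with $\norm{u_j}\le2$, part (a) gives
$\PP(|\inner{u_i}{u_j}|>\eta\mid u_j)\le2e^{-r\eta^2/8}$. The pairs therefore add at most
$n^2e^{-r\eta^2/8}$. In the next two steps we bound the probability that (G1) holds and another
property fails.

\emph{Step 3: (G2).} A block has at most $2r$ elements, so its unit sphere has a $\frac12$-net of at
most $5^{2r}$ points. An operator norm is at most twice the maximum over such a net. By
\eqref{eq:tail} with $x=16$, the failure probability is at most $n5^{2r}e^{-8r}\le ne^{-4r}$.

\emph{Step 4: (G3).} The bounds on $b(\one/n)$ and $b(w^\varrho)$ follow from~\eqref{eq:tail} with $x=5$,
because $\sum_i(w_i^\varrho\zeta_i)^2\le\Psi_\varrho$ by~\eqref{eq:ridge}.

For the other two, let $g_i(x):=c_i/(\zeta_i^2x^2+\varrho)-1$ on $[1-\eta,1+\eta]$, extended continuously by
constants. Then $g_i(1)=0$ and $|g_i'|\le2(1+\eta)/(1-\eta)^4\le3$, so $|g_i|\le3\eta$. On (G1),
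$\phi_i=g_i(\norm{u_i})$, which gives $|\phi_i|\le\tau$.

Put $V_i:=g_i(\norm{u_i})u_i/(3\eta)$ and $\xi_i:=V_i-\E V_i$. On (G1),
$\norm{\xi_i}\le\norm{u_i}+1\le3$. Let $V_i'$ be an independent copy of $V_i$. Jensen's inequality, the
convexity of $\cosh$ and the bound $|\inner z{V_i}|\le|\inner z{u_i}|$ give
\[
\E e^{\inner z{\xi_i}}\le\E\cosh\inner z{V_i-V_i'}\le\E\cosh\inner{2z}{V_i}
\le\E\cosh\inner{2z}{u_i}\le e^{2\norm z^2/r}.
\]
So~\eqref{eq:tail} applies with $r'=r/4$. Assumption~\ref{as:spread}(c) gives
$3\eta\norm{\E V_i}\le3s/r$, and $\sum_iw_i^\varrho\zeta_i\le\sqrt{n\Psi_\varrho}$ by Cauchy--Schwarz. Hence, outside
an event of probability $e^{-25r/128}$,
\[
\Big\|\sum_iw_i^\varrho\phi_i\beta_i\Big\|
\le3\eta\Big\|\sum_iw_i^\varrho\zeta_i\xi_i\Big\|+\frac{3s}r\sum_iw_i^\varrho\zeta_i
\le(15\eta+3\gamma)\sqrt{\Psi_\varrho}.
\]
Finally $15\eta\le\tau$. A union bound over the $S$ ridges completes the proof.
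\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}

Step~1 shows that the clipping interval contains $c_i^\circ:=q_i+\varrho$. Step~2 deduces an
$\ell_\infty$ and an $\ell_2$ bound on the relative errors. Step~3 converts them into a bound on the bias,
and Step~4 normalises. Note that $\eta\le1/1200$, so $c_i^\circ\ge0.99c_i$ by (G1).

\begin{proof}
\emph{Step 1: triangulation.} Put $B:=\sqrt{\chi c_1}$. Then $\zeta_3\le B\le\sqrt{\chi c_i}$ for all $i$, and
$\bar e\le\eta B$. Fix $i$ and let $j,k$ be its reference pair. The set $\{1,2,3\}\setminus\{i\}$ contains two
clients whose reports are within $2(1+\eta)B+2\eta B$ of each other. By minimality,
$\norm{\beta_j-\beta_k}\le(2+6\eta)B$. On the other hand, (G1) gives
$\norm{\beta_j-\beta_k}^2\ge(1-3\eta)(\zeta_j^2+\zeta_k^2)$. Therefore $\zeta_j,\zeta_k\le3B$. By (G1) again,
\[
|\inner{\beta_i-\beta_j}{\beta_i-\beta_k}-q_i|\le\eta(6\zeta_iB+9B^2).
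\]
Replacing the tilts by the reports changes the inner product by at most
\[
4\bar e(1+\eta)(\zeta_i+3B)+4\bar e^2\le\eta(5\zeta_iB+13B^2).
\]
Taking the positive part cannot increase the distance to $q_i$. Hence
$|c_i^{\mathrm{tri}}-c_i^\circ|\le33\eta\chi c_i\le\tau c_i^\circ$, which says that $c_i^\circ$ lies in the clipping
interval.

\emph{Step 2: two error bounds.} Put $\delta_i:=c_i/\wh c_i-c_i/c_i^\circ$. Both $\wh c_i$ and $c_i^\circ$ lie in the
clipping interval, so their ratio is between $\frac{1-\tau}{1+\tau}$ and $\frac{1+\tau}{1-\tau}$. It follows that
$\wh c_i\ge0.89c_i$ and $\norm\delta_\infty\le3\tau$.

Next, $y_i-\sum_lw_ly_l$ is within $\Lambda:=\norm{b(w)}+2\bar e$ of $\beta_i$. The map
$z\mapsto(\norm z^2+\varrho)^{1/2}$ is $1$-Lipschitz, so
$|(c_i^{\mathrm{con}})^{1/2}-(c_i^\circ)^{1/2}|\le\Lambda$. Since the interval contains $c_i^\circ$, the clipped value
$\wh c_i$ lies between $c_i^{\mathrm{con}}$ and $c_i^\circ$. Thus $|\wh c_i^{\,1/2}-(c_i^\circ)^{1/2}|\le\Lambda$ as well. The
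map $x\mapsto c_i/x^2$ is $3c_i^{-1/2}$-Lipschitz on $x\ge\sqrt{0.89c_i}$. So $|\delta_i|\le3\Lambda/\sqrt{c_i}$, and
$\norm\delta_2\le3\Lambda/\sqrt{\Psi_\varrho}$.

\emph{Step 3: summing over blocks.} Let $W_l:=\sum_{i\in I_l}w_i^\varrho$. The weights are non-increasing, so
$w_i^\varrho\le W_{l-1}/r$ for $i\in I_l$ and $l\ge2$. By (G2), \eqref{eq:ridge}, Cauchy--Schwarz and
$\sum_lW_l=1$,
\begin{align*}
\Big\|\sum_iw_i^\varrho\delta_i\beta_i\Big\|
&\le32\sqrt{\Psi_\varrho}\sum_l\Big(\sum_{i\in I_l}w_i^\varrho\delta_i^2\Big)^{1/2}
\le32\sqrt{\Psi_\varrho}\Big(\norm\delta_\infty+\frac1{\sqrt r}\sum_{l\ge2}\sqrt{W_{l-1}}\,\norm{\delta_{I_l}}_2\Big)\\
&\le32\sqrt{\Psi_\varrho}\Big(\norm\delta_\infty+\frac{\norm\delta_2}{\sqrt r}\Big)
\le96\Big(\tau\sqrt{\Psi_\varrho}+\frac\Lambda{\sqrt r}\Big).
\end{align*}

\emph{Step 4: normalisation.} Since $c_i/\wh c_i=1+\phi_i+\delta_i$, we have
$\wh w_i=w_i^\varrho(1+\phi_i+\delta_i)/Z$ for a normaliser $Z$. As $|\phi_i+\delta_i|\le4\tau$, also
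$|Z-1|\le4\tau\le\frac15$. Hence $|\wh w_i-w_i^\varrho|\le10\tau w_i^\varrho$. Finally,
\[
Z\big(b(\wh w)-b(w^\varrho)\big)=(1-Z)\,b(w^\varrho)+\sum_iw_i^\varrho\phi_i\beta_i+\sum_iw_i^\varrho\delta_i\beta_i .
\]
The first two terms are bounded by (G3) and the third by Step~3.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curv}}

\begin{proof}
For $z\in\R^d$ let $X(z)$ solve $\nabla f_0(X(z))=-z$. By strong convexity $X$ is well defined and
$1/\mu$-Lipschitz, with $X(0)=x_0^\star$. Put $E_i(z):=\nabla h_i(X(z))-\beta_i$. This random map depends only
on $h_i$ and is $\lambda$-Lipschitz. It vanishes at $0$ and has mean zero at each fixed $z$.

Write $b:=b(w)$ and $V:=\sum_iw_i^2\zeta_i^2$, and for $i\ne j$ set
\[
A_i:=E_i(b-w_i\beta_i),\qquad A_{ij}:=E_i(b-w_i\beta_i-w_j\beta_j).
\]
The Lipschitz bound and Cauchy--Schwarz give
\[
\Big\|\sum_iw_i(E_i(b)-A_i)\Big\|_{L^2}\le\lambda\sum_iw_i^2\zeta_i\le\lambda\norm w_2\sqrt V,
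\qquad\E\norm{A_i}^2\le\lambda^2V .
\]
Given $(h_k)_{k\ne j}$, the vector $A_{ij}$ is fixed, while $A_j$ and $A_{ji}$ have mean zero. So
$\E\inner{A_{ij}}{A_j}=\E\inner{A_{ij}}{A_{ji}}=0$, and by symmetry $\E\inner{A_i}{A_{ji}}=0$. Consequently
\[
\E\inner{A_i}{A_j}=\E\inner{A_i-A_{ij}}{A_j-A_{ji}}\le\lambda^2w_iw_j\zeta_i\zeta_j .
\]
Summing over $i$ and $j$,
\[
\E\Big\|\sum_iw_iA_i\Big\|^2\le\lambda^2\norm w_2^2V+\lambda^2\Big(\sum_iw_i^2\zeta_i\Big)^2\le2\lambda^2\norm w_2^2V .
\]
The claim follows from the triangle inequality in $L^2$, since $1+\sqrt2\le3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Step~1 collects the sampling errors and defines a good event. Step~2 follows the stages by
induction on that event. Step~3 passes from the final weights to the truth, and Step~4 takes
expectations.

We use two consequences of the $m$-strong convexity of $F_w$. For all $w\in\Delta_n$ and all $x$,
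\begin{equation}
\label{eq:transfer}
\norm{x_w^\star-x}\le\frac{\norm{\nabla F_w(x)}}m,\qquad
\norm{\nabla f_0(x_w^\star)-\nabla f_0(x)}\le(1+\lambda)\norm{\nabla F_w(x)}.
\end{equation}
The second follows from the first, because $\nabla f_0=\nabla F_w-\sum_iw_i\nabla h_i$ and the sum is
$\ell$-Lipschitz. Note also that $\nabla F_w(x_0^\star)=b(w)$.

\begin{proof}
\emph{Step 1: sampling errors.} Let $\bar\eps_i^{\,t}$ be the averaged probing noise of client $i$ at stage
$t$, and put
\[
\Xi:=(L+\ell)\max_{t\le S+1}\norm{x^t-x^\star_{w^{(t-1)}}}+\max_{t\le S,\ i}\norm{\bar\eps_i^{\,t}}.
\]
The noises are martingale differences, so $\E\norm{\bar\eps_i^{\,t}}^2\le\sigma^2/N$. Since
$\Psi_0\le n\bar\zeta^2$, (H3) forces $\ln N/(mN)\le1/(L+\ell)$. A weighted gradient has variance at most
$\sigma^2$ by convexity. By~\eqref{eq:transfer}, $\norm{x_w^\star-x_0^\star}^2\le\sum_iq_i/m^2$ for every $w$.
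Applying (S3) conditionally on the start of stage $t$, we obtain
\[
\E\norm{x^t-x^\star_{w^{(t-1)}}}^2\le\frac1N\Big(2\norm{x^0-x_0^\star}^2+\frac{2n\bar\zeta^2+\sigma^2\ln N}{m^2}\Big).
\]
Bounding the squared maxima by sums gives $\E\Xi^2\le\xi_N^2$. With exact gradients and minimisers
$\Xi=0$, and (H3) is used below only through this bound.

Define $\mathcal E:=G\cap\{\Xi\le\frac12\eta\sqrt{\Psi_0}\}$. For large $C_0$, (H1) gives
$e^{-r\eta^2/8}\le(\tau/(nR))^4$. Also $S\le R/\tau$. Lemma~\ref{lem:regular}, Markov's inequality and (H3) then
yield
\begin{equation}
\label{eq:bad}
\PP(\mathcal E^c)\le C\tau^2/(nR).
\end{equation}

\emph{Step 2: induction over the stages.} Put $\Gamma:=2(6+C_1)(1+\gamma)$. We show that on $\mathcal E$,
\[
\norm{b(w^{(t)})}\le\Gamma\sqrt{\Psi_{\varrho_t}},\qquad t=0,\dots,S .
\]
For $t=0$ this follows from (G3), as $\Psi_{\varrho_0}\ge\bar\zeta^2/n$. Assume it for $t-1$ and write
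$\varrho=\varrho_t$. By~\eqref{eq:ridge}, $\norm{b(w^{(t-1)})}\le2\Gamma\sqrt{\Psi_\varrho}$. The reports of stage $t$ are
$y_i=\nabla f_0(x^t)+\beta_i+e_i$ with $e_i=\nabla h_i(x^t)-\nabla h_i(x_0^\star)+\bar\eps_i^{\,t}$.
By~\eqref{eq:transfer},
\[
\bar e\le\lambda\norm{b(w^{(t-1)})}+\Xi\le\big(2\lambda\Gamma+\tfrac12\eta\big)\sqrt{\Psi_\varrho}.
\]
By~\eqref{eq:ridge}, $\Psi_\varrho\le c_1/n_\star\le c_1$. For large $C_0$, (H2) gives
$240\lambda\Gamma\sqrt{\chi/n_\star}\le\tau$, which is the same as $2\lambda\Gamma/\sqrt{n_\star}\le\frac12\eta\sqrt\chi$. Hence
$\bar e\le\eta\sqrt{\chi c_1}$, and Lemma~\ref{lem:contract} applies:
\begin{equation}
\label{eq:stage}
\norm{b(w^{(t)})-b(w^\varrho)}\le C_1\Big[\tau+\gamma+\frac{2(1+\lambda)\Gamma+1}{\sqrt r}\Big]\sqrt{\Psi_\varrho}.
\end{equation}
By (H1), $r^{-1/2}\le\tau/\sqrt{C_0}$. Since $(1+\lambda)\tau\le1$, we have $2C_1(1+\lambda)/\sqrt r\le\frac12$ for large
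$C_0$. Together with (G3), this gives
\[
\norm{b(w^{(t)})}\le\big(6+C_1(1+\gamma)+\Gamma/2\big)\sqrt{\Psi_\varrho}\le\Gamma\sqrt{\Psi_\varrho},
\]
which closes the induction.

Now write $\wh w:=w^{(S)}$ and $\bar w:=w^{\varrho_S}$. The vector $\bar w$ is deterministic. Since
$\varrho_S\le\tau\underline\zeta^2$, we have $\Psi_{\varrho_S}\le(1+\tau)\Psi_0$. Using
$(1+\gamma)/\sqrt r\le\tau+\gamma$ in~\eqref{eq:stage}, we get on $\mathcal E$
\begin{equation}
\label{eq:final}
\norm{b(\wh w)-b(\bar w)}\le C(1+\lambda)(\tau+\gamma)\sqrt{\Psi_0},\qquad\norm{\wh w-\bar w}_1\le10\tau .
\end{equation}

\emph{Step 3: from the weights to the truth.} Let $\bar x$ solve $\nabla f_0(\bar x)=-b(\bar w)$, and put
$U:=\sum_i\bar w_i(\nabla h_i(\bar x)-\beta_i)$. Then
\[
\nabla F_{\wh w}(\bar x)=\big(b(\wh w)-b(\bar w)\big)+U+\sum_i(\wh w_i-\bar w_i)\big(\nabla h_i(\bar x)-\beta_i\big).
\]
On $\mathcal E$ the last sum has norm at most $10\tau\ell\norm{b(\bar w)}/\mu\le C\tau\lambda\sqrt{\Psi_0}$, by (G3).
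Apply~\eqref{eq:transfer} at $x=\bar x$ and use~\eqref{eq:final}. On $\mathcal E$,
\[
\norm{\nabla f_0(x^\star_{\wh w})}\le\norm{b(\bar w)}+(1+\lambda)\norm U+C(1+\lambda)^2(\tau+\gamma)\sqrt{\Psi_0}.
\]
On $\mathcal E^c$ we apply~\eqref{eq:transfer} at $x=x_0^\star$ instead, and obtain
$\norm{\nabla f_0(x^\star_{\wh w})}\le(1+\lambda)\bar\zeta\max_i\norm{u_i}$.

\emph{Step 4: expectations.} By independence and~\eqref{eq:ridge},
$\norm{b(\bar w)}_{L^2}^2\le(1+\tau)\Psi_0$. Since $\norm{\bar w}_2^2\le1/n_\star$, Lemma~\ref{lem:curv} and (H2) give
$\norm U_{L^2}\le C\tau\sqrt{\Psi_0}$.

Assumption~\ref{as:spread}(b) and Cauchy--Schwarz give
$\E[\norm{u_i}^2;\norm{u_i}>2]\le Ce^{-r/4}$. By~\eqref{eq:bad}, (H1) and $\bar\zeta^2\le nR\Psi_0$,
\[
\bar\zeta^2\,\E\big[\max_i\norm{u_i}^2;\ \mathcal E^c\big]
\le\bar\zeta^2\big(4\PP(\mathcal E^c)+Cne^{-r/4}\big)\le C\tau^2\Psi_0 .
\]
Finally, $\norm{\nabla f_0(\wh x)-\nabla f_0(x^\star_{\wh w})}\le\Xi$, and $\norm\Xi_{L^2}\le\tau\sqrt{\Psi_0}$ by (H3).
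Minkowski's inequality now gives
\[
\norm{\nabla f_0(\wh x)}_{L^2}\le\big(1+C(1+\lambda)^2(\tau+\gamma)\big)\sqrt{\Psi_0}.
\]
The theorem follows from $f_0(x)-f_0^\star\le\norm{\nabla f_0(x)}^2/(2\mu)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}

\begin{proof}
The lower bound is~\eqref{eq:floor}. For the upper bound, query each client $K$ times at the origin and
average. The result is $Y_i=-\mu x_c+\beta_i'$, where the $\beta_i'$ are independent centred isotropic
Gaussians with energies $\zeta_i^2+\sigma_i^2/K$. Up to an additive constant, the function
$\frac\mu2\norm x^2+\inner{Y_i}x$ equals $f_0(x)+\inner{\beta_i'}x$. The server knows these functions, so it can
run \TRIAD{} on them with exact gradients and exact minimisers, making no further queries. This crowd
has $\lambda=0$ and oracle value $\Psi(K)$. By Proposition~\ref{prop:examples}(iii) with $\epsilon=0$, it has
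$r=c_0d$ and $s=0$. Theorem~\ref{thm:main} applies without (H3), so its bound holds for every $x_c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Steps~1 and~2 construct a menu whose pooled law is a mixture of Gaussians with different means.
Step~3 reduces the problem to that mixture, and Step~4 bounds the Bayes risk there.

Write $A:=\AM_\omega$. Fix $z\in\R^d$ with $\norm z\le\rho$ and a unit vector $e$ with $z=\norm ze$. Put
$a_k:=(v_k/A-1)z$, and let $\varphi_k$ be the density of $\mathcal N(a_k,v_kI_d/d)$. Since $A\ge1$ and
$v_k\ge1$, we have $\norm{a_k}\le v_k\rho$. Since $d\ge R$ and $x-1\le x\ln x$, we have
$M+1\ge1+\sqrt R\ln\sqrt R\ge\sqrt R$. Therefore
\begin{equation}
\label{eq:rho}
dR\rho^2\le\epsilon^2/1024,\qquad\norm{a_k}^2\le v_kR\rho^2\le\epsilon^2v_k/d .
\end{equation}

\begin{proof}
\emph{Step 1: neighbouring scales overlap.} For $0\le k<M$ define the even function
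\[
o_k(y):=\min\{\varphi_k(y),\varphi_k(-y),\varphi_{k+1}(y),\varphi_{k+1}(-y)\},
\qquad J_k:=\int|\inner ey|\,o_k(y)\,dy .
\]
Each of the last three densities in the minimum is Gaussian with covariance $v'I_d/d$, where
$v'=e^hv_k\le R$ and $0\le h\le1/(8\sqrt d)$. Its mean is within $2v'\rho$ of $a_k$. By~\eqref{eq:rho}, the
Kullback--Leibler divergence of $\varphi_k$ from it is at most
\[
\frac d2\big(e^{-h}-1+h\big)+\frac{d(2v'\rho)^2}{2v'}\le\frac{dh^2}4+2dR\rho^2\le\frac1{128}.
\]
By Pinsker's inequality, each of the three total variation distances is at most $1/16$. Hence
$\int o_k\ge13/16$. The slab $|\inner ey|\le1/(2\sqrt d)$ has $\varphi_k$-mass at most
$(2\pi v_k)^{-1/2}\le0.4$. So $o_k$ has mass at least $0.4$ outside the slab, and $J_k\ge1/(5\sqrt d)$.

\emph{Step 2: exchanging first moments.} Put $\Phi_k:=\sum_{j\le k}\omega_j(1-v_j/A)$. This is a difference of
two numbers in $[0,1]$, so $|\Phi_k|\le1$. Also $\Phi_{-1}=\Phi_M=0$. Let $\nu_{-1}=\nu_M=0$, and for $0\le k<M$ let
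\[
\nu_k(y):=\frac{\Phi_k\norm z}{J_k}\operatorname{sign}\inner ey\;o_k(y).
\]
Each $\nu_k$ is odd, so $\int\nu_k=\int\norm y^2\nu_k=0$. It is also invariant under the orthogonal map
$y\mapsto2\inner eye-y$, because all the Gaussian means lie on the line $\R e$. Its first moment is therefore
parallel to $e$, and equals $\Phi_kz$ by the definition of $J_k$. Define
\[
p_k:=\varphi_k+(\nu_k-\nu_{k-1})/\omega_k,\qquad k=0,\dots,M .
\]
Both $o_k$ and $o_{k-1}$ are at most $\varphi_k$, so
\[
|p_k-\varphi_k|\le\frac{10\sqrt d\,\rho\,(M+1)}\alpha\,\varphi_k\le\epsilon\,\varphi_k .
\]
Thus $p_k$ is a probability density. Its mean is $a_k+(\Phi_k-\Phi_{k-1})z/\omega_k=0$ and its energy is
$v_k+\norm{a_k}^2$. By~\eqref{eq:rho}, the list $(p_k)$ is a menu. The corrections telescope, so
\begin{equation}
\label{eq:pool}
\sum_k\omega_kp_k=\sum_k\omega_k\varphi_k .
\end{equation}

\emph{Step 3: reduction.} Put $\theta:=-\mu x_c$ and $Y_i:=\theta+\beta_i$. Since $\nabla f_i(x)=\mu x+Y_i$, the output
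of any algorithm is a function of $Y_1,\dots,Y_n$ and of independent randomness. With
$\wh\theta:=-\mu\wh x$, its excess risk is $\norm{\wh\theta-\theta}^2/(2\mu)$. By~\eqref{eq:pool}, the $Y_i$ have
exactly the same joint law as in the following experiment. Draw labels $k_i$ independently from $\omega$,
and then draw
\[
Y_i\sim\mathcal N\big(\theta+(v_{k_i}/A-1)z,\ v_{k_i}I_d/d\big).
\]
It suffices to bound from below the Bayes risk for $\theta$ in this experiment, under a prior supported on
$\norm z\le\rho$. Revealing the labels of this experiment can only lower that risk, so we reveal them.

\emph{Step 4: the Bayes risk.} The density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$ has Fisher information
$\pi^2/a^2$. Give all coordinates of $\theta$ and $z$ independent priors of this form, with $a=T$ for $\theta$ and
$a=\rho/\sqrt d$ for $z$. We may assume that $\wh\theta\in[-T,T]^d$.

Fix a coordinate $j$ and a number $t$. Let $\mathcal S$ be the result of applying
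$\partial_{\theta_j}+t\,\partial_{z_j}$ to the logarithm of the joint density of parameters, labels and data.
Integration by parts gives $\E[(\wh\theta_j-\theta_j)\mathcal S]=1$, and hence
$\E(\wh\theta_j-\theta_j)^2\ge1/\E\mathcal S^2$. The two prior scores and the $n$ likelihood scores are
orthogonal, so
\begin{align*}
\E\mathcal S^2&=\frac{\pi^2}{T^2}+\frac{\pi^2t^2d}{\rho^2}+nd\sum_k\omega_k\frac{(1-t+tv_k/A)^2}{v_k}\\
&\le\frac{\pi^2}{T^2}+d\Big[\frac{10t^2}{\rho^2}+\frac nA+nD(1-t)^2\Big].
\end{align*}
The minimum of the bracket over $t$ is $n/A+nD/(1+nD\rho^2/10)$. Sum over the $d$ coordinates and let
$T\to\infty$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}

\begin{proof}
\emph{Step 1: sufficiency in (i).} On $\mathcal C(n,d,s,R)$, one exact query per client lets the server run
\TRIAD{} exactly, as in the proof of Corollary~\ref{cor:gauss}. Here $\lambda=0$ and $\chi\le R$. If $\log n=o(d)$,
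then for each fixed $\tau\le1/20$ condition (H1) holds for all large $d$. If also $s^2n/d^2\to0$,
Theorem~\ref{thm:main} gives $\limsup\Pi\le(1+C\tau)^2$. Let $\tau\to0$.

\emph{Step 2: a lower bound on $\Pi$.} Let $s>0$ and fix $\alpha\in(0,1)$. For large $d$, apply
Theorem~\ref{thm:lower} with $R/(1+1/d)$ in place of $R$ and with $\epsilon=s/C_\star$. Take for $\omega$ the law that
spreads mass $\alpha$ uniformly over the ladder and adds $(1-\alpha)/2$ at each end.

By Proposition~\ref{prop:examples}(iii), every menu and every assignment of types gives an instance in
$\mathcal C(n,d,s,R)$. The map $x\mapsto1/x$ is $R^2$-Lipschitz on $[1/R,1]$, and $n^{-1}\sum_i1/v_{k_i}$ has mean
$1/\HM_\omega$ and variance at most $1/n$. So, for every menu, the average of $n\Psi_0$ over the types is at most
$(1+1/d)(\HM_\omega+R^2/\sqrt n)$. Averaging the guarantee of an arbitrary algorithm over the types, we
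conclude that
\begin{equation}
\label{eq:pi}
\Pi\cdot\Big(1+\frac1d\Big)\Big(\HM_\omega+\frac{R^2}{\sqrt n}\Big)\ \ge\
\Big(\frac1{\AM_\omega}+\frac D{1+nD\rho^2/10}\Big)^{-1}.
\end{equation}

\emph{Step 3: limits.} As $d\to\infty$, the law of the scale under $\omega$ converges to a non-degenerate mixture
of a log-uniform law on $[1,R]$ and atoms at $1$ and $R$. Hence $\AM_\omega\to A_\alpha$ and $\HM_\omega\to H_\alpha$ for
some $A_\alpha>H_\alpha$, and $D$ has a positive limit. Moreover $n\rho^2\ge c(\alpha,R)\,s^2n/d^2$ for some
$c(\alpha,R)>0$.

Suppose that $s^2n/d^2$ stays above a positive constant along a subsequence. Then $n\to\infty$ along it, and the
right side of~\eqref{eq:pi} has lower limit strictly larger than $H_\alpha$. So $\Pi$ does not tend to one, which
completes (i).

If $s^2n/d^2\to\infty$, then~\eqref{eq:pi} gives $\liminf\Pi\ge A_\alpha/H_\alpha$. As $\alpha\to0$, we have
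$A_\alpha\to(R+1)/2$ and $H_\alpha\to2R/(R+1)$. Thus $\liminf\Pi\ge(R+1)^2/(4R)$, and uniform weighting supplies the
matching upper bound.
\end{proof}

\end{document}
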